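\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[T1]{fontenc}
\usepackage[a4paper,hmargin={3cm,3cm},vmargin={2.8cm,2.8cm}]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sphere}{\mathbb{S}^2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Diff}[1]{\mathop{}\!\mathrm{d}#1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\capa}{cap}
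\DeclareMathOperator{\dist}{dist}

\title[Logarithmic capacity and fast controls on the sphere]
{Logarithmic capacity and the cost of fast controls for the heat equation on the two-dimensional sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The small time control cost of the heat equation on $\sphere$ is bounded from above and below in terms of logarithmic energies of the sensor set $S$. If $S$ is open and has finitely many components, the upper and lower limits of $T\log C_\obs$ as $T\to0$ are both asymptotic to $\log^2\capa(\overline S\cup-\overline S)$ when this capacity tends to zero, uniformly in $S$. In particular, $m$ caps of radius $r\to0$ around fixed, pairwise non-antipodal points give the rate $|\log r|^2/(4m^2)$ to leading order, wherever the points lie. The rates of the neighborhoods of a compact set stay bounded if and only if it has positive capacity. The proof rests on an uncertainty relation for spherical harmonics, obtained by counting zeros of Wronskians.
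\end{abstract}
\maketitle

\section{Introduction and results}

We pursue two related goals. One is an uncertainty relation that determines how small a spherical harmonic of high degree can be on a given small subset of the unit sphere $\sphere\subset\RR^3$. The other is to identify the geometric quantity which governs the cost of observing, or controlling, the heat equation from such a set in short time.

For motivation, imagine that a limited sensor area is available for measuring the temperature on a sphere. It may be used in one piece, split among several stations, or spread along a wire. Estimates in terms of the area cannot tell these designs apart. We shall see that their costs are very different, and that what matters is logarithmic capacity.

Let $\sigma$ be the normalized surface measure and $\norm{\cdot}$ the norm of $L^2(\sphere,\sigma)$. For a measurable set $S$ with $\sigma(S)>0$, let $C_\obs(S,T)$ be the smallest constant such that
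\[
 \norm{\euler^{T\Delta}u_0}^2\leq C_\obs(S,T)^2\int_0^T\norm{\euler^{t\Delta}u_0}_{L^2(S)}^2\Diff t
 \quad\text{for all}\quad u_0\in L^2(\sphere).
\]
By duality, this is also the cost of null-controls supported in $S$. We study the rates
\[
 \fK_-(S)=\liminf_{T\to0}T\log C_\obs(S,T),\qquad \fK_+(S)=\limsup_{T\to0}T\log C_\obs(S,T).
\]
Testing with constants shows that they are non-negative. Our starting point is a result from \cite{DV}, of which we quote the two-dimensional case.

\begin{theorem}[Dicke, Veseli\'c]\label{thm:DV}
There is an absolute constant $c_0$ such that, if $\sigma(S)=\gamma\in(0,1/2]$, every spherical polynomial $f$ of degree at most $N$ satisfies
\begin{equation}\label{eq:DV}
 \norm f\leq(c_0/\gamma)^{2N+1/2}\norm f_{L^2(S)},
\end{equation}
and $\fK_+(S)\leq c_0|\log\gamma|^2$.
\end{theorem}

How $\fK_\pm(S)$ depends on the geometry of $S$ is a question going back to Miller \cite{Mil04}, who conjectured a formula in terms of the largest distance of a point to $S$. Laurent and L\'eautaud \cite{LL} disproved the conjecture by showing that the rate of a cap of radius $r\to0$ is of order $|\log r|^2$. So distance is not the right quantity. Area gives the right order for a single cap, but, as it turns out, not in general. We replace it by the following notion.

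\begin{definition}[Energies]
For a probability measure $\mu$ on $\sphere$ put
\[
 U^\mu(x)=\int\log\frac1{|x\times y|}\Diff\mu(y),\qquad I(\mu)=\int U^\mu\Diff\mu .
\]
If $\sigma(S)>0$, let $E(S)$ be the infimum of $I(f\sigma)$ over all probability densities $f\in L^2(S)$. If $K\neq\emptyset$ is compact, let $E_0(K)$ be the infimum of $I(\mu)$ over all probability measures on $K$.
\end{definition}

The kernel is non-negative and does not distinguish antipodal points. Let $\capa$ denote the usual logarithmic capacity, defined by the kernel $-\log|x-y|$. Then
\begin{equation}\label{eq:cap}
 E_0(K)=\log2-2\log\capa(K\cup-K).
\end{equation}
We always have $E_0(\overline S)\leq E(S)<\infty$. The two energies coincide if $S$ is open and has finitely many components, see Lemma~\ref{lem:energy}.

Throughout, $c_j$ and $C$ are absolute positive constants, and $C$ may change from line to line. Let $\cH_\ell$ be the space of complex spherical harmonics of degree $\ell$, and let $A_\ell(S)$ be the best constant in
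\[
 \norm Y\leq A_\ell(S)\norm Y_{L^2(S)}\quad\text{for all}\quad Y\in\cH_\ell .
\]

\begin{theorem}[Uncertainty relation for spherical harmonics]\label{thm:harmonics}
Let $S\subset\sphere$ be measurable with $\sigma(S)>0$, and put $E=E(S)$, $E_0=E_0(\overline S)$. Then there is $\ell_0$, depending on $S$, such that for all $\ell\geq\ell_0$
\[
 E_0-c_1\sqrt{(2+E_0)\log(2+E_0)}\leq\frac1\ell\log A_\ell(S)\leq E+c_1\log(2+E).
\]
\end{theorem}

This leads to our main result.

\begin{theorem}[Cost of fast controls]\label{thm:heat}
With $S$, $E$ and $E_0$ as in Theorem~\ref{thm:harmonics},
\[
 E_0-c_2\sqrt{(2+E_0)\log(2+E_0)}\leq2\sqrt{\fK_-(S)}\leq2\sqrt{\fK_+(S)}\leq E+c_2\log(2+E).
\]
In particular, uniformly over all non-empty open sets $S\subset\sphere$ with finitely many components,
\[
 \fK_\pm(S)=(1+o(1))\,\log^2\capa(\overline S\cup-\overline S)\quad\text{as}\quad\capa(\overline S\cup-\overline S)\to0 .
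\]
\end{theorem}

The error terms do not depend on the number, the shape, or the position of the components. Two consequences illustrate this. We write $K_r$ for the open $r$-neighborhood of $K$ in the geodesic distance.

\begin{corollary}[Thin sensors]\label{cor:polar}
Let $K\subset\sphere$ be compact and non-empty. If $\capa K>0$, then $\sup_{r>0}\fK_+(K_r)<\infty$. If $\capa K=0$, then $\fK_-(K_r)\to\infty$ as $r\to0$.
\end{corollary}

Thus the rate stays bounded when the sensor shrinks to an arc, or to any compact set of positive Hausdorff dimension, even if this set lies in a nodal line.

\begin{corollary}[Networks of small sensors]\label{cor:caps}
Fix $\alpha>0$. Consider unions $S$ of $m$ caps of radius $r\leq\min\{1/2,\alpha/(4\sqrt m)\}$ with centers $x_1,\dots,x_m$ such that the $2m$ points $\pm x_i$ have mutual distances at least $\alpha/\sqrt m$. Then $\fK_+(S)$ stays bounded as long as $|\log r|/m$ does, and
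\[
 \fK_\pm(S)=(1+o(1))\frac{|\log r|^2}{4m^2}\quad\text{as}\quad\frac{|\log r|}m\to\infty .
\]
In particular, this formula holds as $r\to0$ for any fixed distinct, pairwise non-antipodal centers.
\end{corollary}

It was observed in \cite{DV} that the cost remains bounded if a fixed area is divided among more and more caps. As far as the rate is concerned, Corollary~\ref{cor:caps} shows that well separated caps may even have radius $\euler^{-Cm}$, and that this scale is critical. The same scale is familiar from the crushed ice problem \cite{RT}.

\begin{remark}
Since $\sigma\{y\colon|x\times y|<t\}\leq t^2$, the uniform distribution on $S$ gives $E(S)\leq\frac12|\log\sigma(S)|+C$. Hence Theorem~\ref{thm:heat} contains the bound on $\fK_+$ in Theorem~\ref{thm:DV}. Observability from measurable sets in more general geometries was established in \cite{AE,BM}. Chen and Huang \cite{CH} extended the approach of \cite{DV} to fractal sets, which on $\sphere$ need to have dimension larger than one. For eigenfunctions on closed manifolds, estimates in terms of volume are due to Logunov and Malinnikova \cite{LM}. These works provide upper bounds, and do not determine the rate of a given set.
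\end{remark}

The control cost in \cite{DV} is derived from the spectral inequality \eqref{eq:DV} by the method of Lebeau and Robbiano \cite{LR}, which bounds $\fK_+$ by a constant times the square of the exponential growth rate in the spectral inequality, cf.\ \cite{Mil10}. This route cannot give our results.

\begin{example}\label{ex:LR}
Fix $m$ points as in Corollary~\ref{cor:caps}. Spherical polynomials of degree at most $N$ form a space of dimension $(N+1)^2$, and vanishing to order $k$ at a point amounts to $k(k+1)/2$ conditions. So some $f\neq0$ vanishes to order $k\sim N\sqrt{2/m}$ at all $m$ points. By the Schwarz lemma along great circles, $|f|\leq\euler^Nr^k\sup|f|$ on the caps. Even the optimal spectral inequality therefore yields only a bound of order $|\log r|^2/m$.
\end{example}

The gain from $m$ to $m^2$ is due to a rigidity of spherical harmonics. Its algebraic form is the following inequality.

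\begin{theorem}[Orders of vanishing]\label{thm:orders}
Suppose that $0\neq Y\in\cH_\ell$ vanishes to orders $k_1,\dots,k_m\geq1$ at $m$ distinct, pairwise non-antipodal points of $\sphere$. Then
\[
 k_1+\dots+k_m\leq\ell+\binom m2 .
\]
\end{theorem}

Equality holds, for instance, for the product of the three coordinates ($6=3+3$), and for the product of the $15$ linear forms defining the mirrors of the icosahedron, at its six five-fold axes ($30=15+15$). For comparison, the general results \cite{DF,Dong} for surfaces bound $\sum(k_i-1)$ by $C\ell^2$.

Most of our work goes into a stable version of Theorem~\ref{thm:orders}. It uses several ideas from other areas:
\begin{itemize}
\item Counting the zeros of a Wronskian is the classical argument behind the Pl\"ucker formula and the Mason--Stothers theorem. See \cite{VP} for its use in bounding the zeros of linear combinations.
\item To make this argument stable, we use a formula of Karp and Purbhoo \cite{KP} from Schubert calculus, which builds on work of Mukhin, Tarasov and Varchenko \cite{MTV}.
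\item The lower bound uses interpolation determinants in the spirit of \cite{Lau}. The relation between capacity and singular values that it exploits is modeled on the one for holomorphic functions \cite{Wid}.
\item The passage to the heat equation is by the moment method of Fattorini and Russell \cite{FR}.
\end{itemize}

\section{Proofs}

We begin with standard facts of potential theory, adapted to our kernel.

\begin{lemma}\label{lem:energy}
Let $K\subset\sphere$ be compact and non-empty. Then \eqref{eq:cap} holds, and:
\begin{enumerate}[(a)]
\item $E(O)\leq E_0(K)$ for every open $O\supset K$.
\item $E_0(\overline{K_r})\to E_0(K)$ as $r\to0$.
\item $\liminf_{q\to\infty}\ \inf_{x_1,\dots,x_q\in K}\ q^{-2}\sum_{a\neq b}\log(1/|x_a\times x_b|)\geq E_0(K)$.
\item If $S\neq\emptyset$ is open with finitely many components, then $E(S)=E_0(\overline S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
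Since $2|x\times y|=|x-y||x+y|$, the number $I(\mu)-\log2$ is twice the usual logarithmic energy of the even part of $\mu$. By convexity, passing to the even part does not increase that energy. This gives \eqref{eq:cap}.

The expansion $-\log|x\times y|=\sum_{k\geq1}(x\cdot y)^{2k}/(2k)$ shows that the kernel is positive definite, so that
\begin{equation}\label{eq:CS}
 \int U^\mu\Diff\mu'\leq\sqrt{I(\mu)I(\mu')} .
\end{equation}
For (a), average the rotated copies of a measure $\mu$ on $K$ against a bounded probability density supported near the identity of $SO(3)$. The result has a bounded density supported in $O$, and its energy is at most $I(\mu)$ by \eqref{eq:CS}. Parts (b) and (c) follow by passing to weak limits of almost minimizing, respectively empirical, measures, first for the continuous kernels $\min\{M,-\log|x\times y|\}$, and then letting $M\to\infty$.

For (d), let $\mu_n$ be a minimizing sequence for $E=E(S)$ with weak limit $\mu$. Then $I(\mu)\leq E$. Let $f\in L^2(S)$ be a probability density; its potential is continuous. Letting $n\to\infty$ and then $t\to0$ in $I((1-t)\mu_n+tf\sigma)\geq E$ gives $\int U^\mu f\Diff\sigma\geq E$. Hence $U^\mu\geq E$ almost everywhere on $S$. In stereographic coordinates $U^\mu$ is locally the sum of a superharmonic and a smooth function, so $U^\mu\geq E$ everywhere on $S$. A connected open set is non-thin at each point of its closure \cite[Theorem~3.8.3]{Ran}, and thus $U^\mu\geq E$ on $\overline S$. Now \eqref{eq:CS} shows that $I(\mu')\geq E$ for every probability measure $\mu'$ on $\overline S$.
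\end{proof}

\subsection{Reduction to binary forms and the proof of Theorem~\ref{thm:orders}}\label{ssec:forms}

Let $\ell\geq1$. We identify $\sphere$ with the complex projective line by stereographic projection. Then $SU(2)$ acts by rotations, and $[\zeta:1]$ has distance $2\arctan|\zeta|$ from $o=[0:1]$. We write $D(x,s)$ for the open cap of radius $2\arctan s$ around $x$.

Let $\cF$ be the space of homogeneous polynomials of degree $2\ell$ in $(\zeta,\omega)$, with the orthonormal basis $\binom{2\ell}{\ell+j}^{1/2}\zeta^{\ell+j}\omega^{\ell-j}$, $|j|\leq\ell$. It is classical that there is a unitary map $\cH_\ell\to\cF$, $Y\mapsto F$, which commutes with composition by elements of $SU(2)$. The $j$-th basis vector corresponds to a multiple of $P_\ell^{|j|}(\cos\vartheta)\euler^{ij\varphi}$, in suitably oriented polar coordinates around $o$. This function vanishes at $o$ to order exactly $|j|$.

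For $\rho\in SU(2)$ and $x=\rho o$ we expand
\[
 F\circ\rho=\sum_{|j|\leq\ell}a_j(\rho)\,\zeta^{\ell+j}\omega^{\ell-j}.
\]
Then $Y$ vanishes at $x$ to order at least $k$ if and only if $a_j(\rho)=0$ for $|j|<k$. Moreover,
\begin{equation}\label{eq:coeff}
 \norm Y\leq\sqrt{2\ell+1}\,\max_j|a_j(\rho)|,\qquad |Y(x)|\geq2^{-\ell}|a_0(\rho)| .
\end{equation}
We cut the expansion in the middle and define $G_x\in\cF$ by
\[
 (G_x\circ\rho)(\zeta,1)=\zeta^\ell g_\rho(\zeta),\qquad g_\rho(\zeta)=\tfrac12a_0(\rho)+\sum_{j=1}^\ell a_j(\rho)\zeta^j .
\]
A different choice of $\rho$ with $\rho o=x$ only rotates the variable of $g_\rho$ and gives the same $G_x$. The element $J(\zeta,\omega)=(-\omega,\zeta)$ of $SU(2)$ maps $o$ to $-o$ and exchanges the two halves of the expansion. Therefore
\begin{equation}\label{eq:split}
 G_x+G_{-x}=F .
\end{equation}

Now let $Y\neq0$ be real. By Schur's lemma, complex conjugation on $\cH_\ell$ corresponds to a unimodular multiple of the map $F\mapsto\overline{F(-\bar\omega,\bar\zeta)}$, since both maps are antiunitary and commute with $SU(2)$. Hence $a_j(\rho J)=c\,\overline{a_j(\rho)}$ for all $j$, with a constant $|c|=1$. As $a_j(\rho J)=\pm a_{-j}(\rho)$, it follows that $|a_{-j}(\rho)|=|a_j(\rho)|$, and so $g_\rho\neq0$. It also follows that
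\[
 z(x,r):=\text{number of zeros of $g_\rho$ in }\{|\zeta|\leq r\}
\]
satisfies $z(-x,r)=z(x,r)\leq\ell$. Zeros are always counted with multiplicity.

We recall two properties of the Wronskian $W$ of an $n$-dimensional subspace $V\subset\cF$. It is a non-zero form of degree $n(2\ell-n+1)$, and $(W\circ\rho)(\zeta,1)$ is a constant multiple of the ordinary Wronskian of a basis of $\{(G\circ\rho)(\zeta,1)\colon G\in V\}$. If a non-zero element of $V$ vanishes to order $k$ at a point, then $W$ vanishes there to order at least $k-n+1$.

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Passing to the real or imaginary part, we may assume that $Y$ is real. Call the points $x_i$, and let $V$ be spanned by $F,G_{x_1},\dots,G_{x_m}$, so that $n=\dim V\leq m+1$. By \eqref{eq:split}, $V$ contains all $2m$ forms $G_{\pm x_i}$, and $G_{\pm x_i}$ vanishes at $\pm x_i$ to order at least $\ell+k_i$. Hence $2\sum_i(\ell+k_i-n+1)\leq n(2\ell-n+1)$, that is,
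\[
 \sum_ik_i\leq(n-m)\ell+(n-1)(m-n/2).
\]
Replacing $n\leq m$ by $n+1$ increases the right hand side by $\ell+m-n$. For $n=m+1$ it equals $\ell+\binom m2$.
\end{proof}

\subsection{Zeros of Wronskians}

We have to replace a multiple zero in the last proof by a cluster of zeros. In this subsection $V$ is an $n$-dimensional space of polynomials in one variable of degree at most $d$, where $d\geq1$. Let $f_1,\dots,f_n$ be a basis, $W$ its Wronskian, and $b_1,\dots,b_M$ the zeros of $W$. The degrees occurring in $V$ have the form $\nu_i+n-i$, $1\leq i\leq n$, where $\nu$ is a partition of $M$ with $\nu_1\leq d-n+1$. For a partition $\lambda$ with at most $n$ parts put
\[
 \Delta^\lambda=\det\bigl(f_i^{(\lambda_{n+1-k}+k-1)}(0)\bigr)_{i,k=1}^n .
\]
Let $\mathcal M^\nu$ be the irreducible unitary representation of shape $\nu$ of the symmetric group on $\{1,\dots,M\}$, and let $\dim\nu$ be its dimension. For $X\subset\{1,\dots,M\}$ with $|X|=|\lambda|$, let $P_X^\lambda$ be the orthogonal projection of $\mathcal M^\nu$ onto its $\lambda$-isotypic component under the permutations of $X$.

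The next result is \cite[Theorem~1.3]{KP}. It is stated there in terms of the character sums $\sum_\pi\chi^\lambda(\pi)\pi=(|\lambda|!/\dim\lambda)P_X^\lambda$, and $v$ is a common eigenvector of the operators whose expectations appear below.

\begin{lemma}[Karp, Purbhoo]\label{lem:KP}
There are a unit vector $v\in\mathcal M^\nu$ and a constant $c\neq0$ such that for all $\lambda$
\[
 \Delta^\lambda=c\,\frac{|\lambda|!}{\dim\lambda}\sum_{|X|=|\lambda|}\langle P_X^\lambda v,v\rangle\prod_{a\notin X}(-b_a).
\]
\end{lemma}

The non-negativity of the coefficients yields a growth estimate in which all distant zeros of $W$ together count only as much as $d$ of them.

\begin{lemma}\label{lem:growth}
Let $W(\zeta_0)\neq0$ and $s>0$. Let $B\subset\{1,\dots,M\}$ be such that $|b_a-\zeta_0|\geq s$ for $a\notin B$. Then for $g\in V$, $\zeta\in\CC$ and $h=|\zeta-\zeta_0|$,
\[
 |g(\zeta)|\leq(2d+2)^{2n}\,\euler^{dh/s}\prod_{a\in B}\Bigl(1+\frac h{|b_a-\zeta_0|}\Bigr)\sum_{i=0}^{n-1}h^i|g^{(i)}(\zeta_0)| .
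\]
\end{lemma}

\begin{proof}
We may assume that $\zeta_0=0$. Let $q_X=\sum_\lambda\langle P^\lambda_Xv,v\rangle$, summed over all hook shapes $\lambda$ of size $|X|$, and let $q_\emptyset=1$. By the branching rule, the restriction of a hook representation to a smaller symmetric group contains only hooks. Thus
\begin{equation}\label{eq:mono}
 0\leq q_X\leq q_{X'}\quad\text{for}\quad X'\subset X .
\end{equation}

We claim that
\begin{equation}\label{eq:hooks}
 \sum_{|X|=j}q_X\leq(2d+2)^{2n}\,d^j/j!\quad\text{for all}\quad j\geq0 .
\end{equation}
Only hooks $\lambda\subset\nu$ contribute. There are at most $n$ of each size $j$, and they have $j\leq d$. The operator $\sum_{|X|=j}P_X^\lambda$ commutes with all permutations. Taking traces, we see that it is the scalar
\[
 \binom Mj\frac{\dim\lambda\cdot\dim(\nu/\lambda)}{\dim\nu}
 =\frac{\dim\lambda}{j!}\sum_{\mathsf T}\prod_{(i,k)\in\lambda}\bigl(\nu_{\mathsf T(i,k)}-k+i\bigr).
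\]
Here $\dim(\nu/\lambda)$ is the multiplicity of $\lambda$ in the restriction of $\mathcal M^\nu$, and the equality is \cite[Theorems~8.1 and~11.1]{OO}. The sum runs over the fillings $\mathsf T$ of $\lambda$ with $1,\dots,n$ that decrease weakly along rows and strictly along columns. Each factor has modulus at most $d$. For a hook there are at most $2^n(j+1)^n$ fillings, and $\dim\lambda\leq(j+1)^n$. This proves \eqref{eq:hooks}.

As $\Delta^\emptyset=W(0)\neq0$, there are $g_0,\dots,g_{n-1}\in V$ with $g_i^{(k)}(0)=\delta_{ik}$ for $k<n$. For $k\geq n$, Cramer's rule gives $g_i^{(k)}(0)=\pm\Delta^\lambda/\Delta^\emptyset$, where $\lambda=(k-n+1,1^{n-1-i})$ is a hook of size $k-i$. By Lemma~\ref{lem:KP},
\[
 \frac{|g_i^{(k)}(0)|}{k!}\leq\sum_{|X|=k-i}q_X\prod_{a\in X}|b_a|^{-1}.
\]
Summing the Taylor series and applying \eqref{eq:mono} with $X'=X\setminus B$, we get
\[
 |g_i(\zeta)|\leq h^i\sum_Xq_X\prod_{a\in X}\frac h{|b_a|}
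 \leq h^i\prod_{a\in B}\Bigl(1+\frac h{|b_a|}\Bigr)\sum_{X'}q_{X'}\Bigl(\frac hs\Bigr)^{|X'|}.
\]
It remains to use \eqref{eq:hooks} and $g=\sum_ig^{(i)}(0)g_i$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $0\neq g\in V$ and $r,s>0$. If $g$ has $Z_g$ zeros in $\{|\zeta|\leq r\}$ and $W$ has $Z_W$ zeros in $\{|\zeta|<s\}$, then
\[
 Z_g\leq Z_W+3d\sqrt{r/s}+Cn\log(d+1).
\]
\end{lemma}

\begin{proof}
Since $Z_g\leq d$, we may assume that $r\leq s/9$ and $Z_W\leq d$. Put $\delta=\sqrt{rs}$ and $L=\log(\delta/r)\geq1$. For almost every $t$ we apply Lemma~\ref{lem:growth} with $\zeta_0=r\euler^{it}$, $\zeta=\delta\euler^{it}$, $B=\{a\colon|b_a|<s\}$, and $s/2$ in place of $s$. Then we take logarithms and average over $t$.

We have $1+h/|b_a-\zeta_0|\leq(\delta+|b_a|)/|b_a-\zeta_0|$. Hence each $a\in B$ contributes at most
\[
 \log\frac{\delta+|b_a|}{\max\{r,|b_a|\}}\leq\log\Bigl(1+\frac\delta r\Bigr)\leq L+\sqrt{r/s}.
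\]
With $\xi$ running over the zeros of $g$, we have $|g^{(i)}/g|(\zeta_0)\leq(\sum_\xi|\zeta_0-\xi|^{-1})^i$, and so
\[
 \sum_{i<n}h^i|g^{(i)}(\zeta_0)|\leq|g(\zeta_0)|\Bigl(1+\sum_\xi\sqrt{\delta/|\zeta_0-\xi|}\Bigr)^{2n}.
\]
The average of $|\zeta_0-\xi|^{-1/2}$ is at most $Cr^{-1/2}$. By concavity, the logarithm of the last factor has average at most $nL+Cn\log(d+1)$. Finally, the average of $\log|g(\zeta)/g(\zeta_0)|$ is at least $Z_gL$ by Jensen's formula. Altogether,
\[
 Z_gL\leq Z_W\bigl(L+\sqrt{r/s}\bigr)+2d\sqrt{r/s}+nL+Cn\log(d+1),
\]
and we divide by $L$.
\end{proof}

We return to the sphere. For $p\in\sphere$ and $0\leq N\leq\ell$, let $\cH_{\ell,N}(p)$ be the space of all $Y\in\cH_\ell$ with $a_j(\rho)=0$ for $|j|>N$, where $\rho o=p$. It has dimension $2N+1$ and is invariant under conjugation, and $\cH_{\ell,\ell}(p)=\cH_\ell$. The spaces with $N<\ell$ will be needed for the lower bound.

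Call a finite family of pairs $(x_i,s_i)\in\sphere\times(0,1]$ \emph{admissible} if the caps $D(\pm x_i,s_i)$ are pairwise disjoint and do not contain $p$. For real $Y\neq0$ we put
\[
 w(x,s)=\sup_{r>0}\Bigl(\frac{z(x,r)}\ell-6\sqrt{r/s}-\ell^{-1/4}\Bigr)_+ .
\]
This is a Borel function with values in $[0,1]$ which is non-decreasing in $s$. The following is the stable version of Theorem~\ref{thm:orders}.

\begin{lemma}\label{lem:packing}
Let $\ell\geq c_3$, and let $0\neq Y\in\cH_{\ell,N}(p)$ be real. Then every admissible family satisfies $\sum_iw(x_i,s_i)\leq N/\ell$.
\end{lemma}

\begin{proof}
Consider an admissible family with $m\geq1$ members, and arbitrary $r_i>0$. Let $V$ be spanned by $F,G_{x_1},\dots,G_{x_m}$. Its Wronskian has at most $2\ell(m+1)$ zeros. Since $F$ vanishes at $\pm p$ to order at least $\ell-N$, at least $2(\ell-N-m)$ of them lie at these two points. So the $2m$ caps contain at most $2\ell m+2N+2m$ zeros.

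In the coordinate centered at $\pm x_i$, the element $G_{\pm x_i}$ of $V$ has $\ell+z(x_i,r_i)$ zeros in $\{|\zeta|\leq r_i\}$. We apply Lemma~\ref{lem:count} with $d=2\ell$ in each cap and add the results. This gives
\begin{equation}\label{eq:defect}
 \sum_{i=1}^m\Bigl(\frac{z(x_i,r_i)}\ell-6\sqrt{r_i/s_i}\Bigr)\leq\frac N\ell+\frac{Cm^2\log(2\ell+1)}\ell .
\end{equation}
Now discard the members with $w(x_i,s_i)=0$. For the others, $r_i$ can be chosen such that the term on the left exceeds $\ell^{-1/4}$. Fewer than $\lceil2\ell^{1/4}\rceil$ members remain, since a subfamily of exactly this size would violate \eqref{eq:defect} for $\ell\geq c_3$. For the remaining family, the last term of \eqref{eq:defect} is thus at most $m\ell^{-1/4}$ if $c_3$ is large enough. Taking the supremum over the $r_i$ proves the claim.
\end{proof}

Conversely, $w$ controls how small $Y$ can be.

\begin{lemma}\label{lem:depth}
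Let $0\neq Y\in\cH_\ell$ be real, $r_0=(48\ell^4)^{-1}$ and $0<\eta\leq1/2$. Then, for all $x$ outside a set of $\sigma$-measure at most $C/\ell$,
\[
 \frac{1-\eta}\ell\log\frac{\norm Y}{|Y(x)|}\leq\int_{r_0}^1w(x,s)\frac{\Diff s}s+2\log\frac1\eta+C .
\]
\end{lemma}

\begin{proof}
We first show that $z(x,r_0)=0$ outside such a set. Let $X_1,X_2$ be the left invariant vector fields on $SU(2)$ generated by
$\xi_1=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\xi_2=\left(\begin{smallmatrix}0&i\\i&0\end{smallmatrix}\right)$.
Then $(X_1-iX_2)a_j=2(\ell+j+1)a_{j+1}$. The function $t\mapsto a_j(\rho\euler^{t\xi_k})$ has the form $\euler^{-2i\ell t}P(\euler^{it})$ with $\deg P\leq4\ell$. If $P\neq0$, its logarithmic derivative is bounded by $6\ell^4$ unless $\euler^{it}$ is within $\ell^{-3}$ of a zero of $P$. By invariance of the Haar measure, $|X_ka_j|\leq6\ell^4|a_j|$ outside a set of measure $C\ell^{-2}$. Also, $a_0\neq0$ almost everywhere. So outside a set of measure $C/\ell$ we have $a_0\neq0$ and $|a_j|\leq(12\ell^4)^j|a_0|$ for all $j\geq1$, which implies $z(x,r_0)=0$.

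For such $x$, let $r_1\leq r_2\leq\dots$ be the moduli of the zeros of $g_\rho$. They exceed $r_0$. The geometric mean of $|g_\rho|$ on the unit circle is at least $2^{-\ell}$ times the modulus of its largest coefficient. Jensen's formula, \eqref{eq:coeff} and $|a_{-j}|=|a_j|$ therefore give
\begin{equation}\label{eq:Jensen}
 \log\frac{\norm Y}{|Y(x)|}\leq C\ell+\sum_k\log^+\frac1{r_k}.
\end{equation}
Put $s_k=r_k\,(6\ell/(\eta k))^2$. If $s\geq s_k$, the choice $r=r_k$ shows that $w(x,s)+\ell^{-1/4}\geq(1-\eta)k/\ell$. Hence
\[
 w(x,s)+\ell^{-1/4}\geq\frac{1-\eta}\ell\,\#\{k\colon s_k\leq s\}.
\]
Integrating over $[r_0,1]$ against $\Diff s/s$, we obtain
\[
 \frac{1-\eta}\ell\sum_k\log^+\frac1{r_k}\leq\int_{r_0}^1w(x,s)\frac{\Diff s}s+\ell^{-1/4}\log\frac1{r_0}+\frac2\ell\sum_{k=1}^\ell\log\frac{6\ell}{\eta k}.
\]
The last two terms add up to at most $2\log(1/\eta)+C$. Together with \eqref{eq:Jensen} this proves the lemma.
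\end{proof}

\subsection{Covering argument and the upper bound in Theorem~\ref{thm:harmonics}}

The map $\iota(x)=xx^{\mathsf T}/\sqrt2\in\RR^9$ satisfies $|\iota(x)-\iota(y)|=|x\times y|$. We cover its image by the dyadic cubes $\tau+2^{-j}(k+[0,1)^9)$, $k\in\mathbb Z^9$, of levels $j\geq0$. The shift $\tau$ is uniformly distributed in $[0,1)^9$. Let $Q_j(x)$ be the cube of level $j$ containing $\iota(x)$. It has diameter $3\cdot2^{-j}$, so that
\begin{equation}\label{eq:levels}
 \log2\cdot\#\{j\geq0\colon\iota(y)\in Q_j(x)\}\leq\log\frac6{|x\times y|}.
\end{equation}

\begin{lemma}\label{lem:covering}
In the situation of Lemma~\ref{lem:packing}, let $\mu$ be a probability measure with $U^\mu\leq\Lambda$ $\mu$-almost everywhere. Then
\[
 \int\int_{r_0}^1w(x,s)\frac{\Diff s}s\Diff\mu(x)\leq\frac N\ell\Lambda+U^\mu(p)+C .
\]
\end{lemma}

\begin{proof}
We use the levels $0\leq j\leq j_*$, where $2^{-j_*}\leq r_0$, and first fix $\tau$. Write $\mu(Q)$ for $\mu(\iota^{-1}Q)$. If $\iota(p)\in Q$, put $w(Q)=0$. Otherwise, let $w(Q)$ be the supremum of $w(x,s)$ over all pairs for which the open ball of radius $2s$ around $\iota(x)$ lies in $Q$, with $\sup\emptyset=0$. This ball contains $\iota(D(\pm x,s))$. So Lemma~\ref{lem:packing} gives $\sum w(Q)\leq N/\ell$ for every family of disjoint cubes.

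Let $w^*(Q)$ be the maximum of $\sum w(Q')$ over families of disjoint cubes $Q'\subset Q$. Let $\mu^*(Q)$ be the maximum of $\sum\mu(Q')$ over chains of nested cubes $Q'\subset Q$. Induction from the finest level upwards shows that
\[
 \sum_{Q'\subset Q}w(Q')\mu(Q')\leq w^*(Q)\mu^*(Q).
\]
Indeed, $w^*(Q)$ dominates both $w(Q)$ and the sum of $w^*$ over the children of $Q$, while $\mu^*(Q)$ equals $\mu(Q)$ plus the maximum of $\mu^*$ over the children. A chain of cubes of positive measure consists of cubes $Q_j(x)$ for some $x$ with $U^\mu(x)\leq\Lambda$. Thus \eqref{eq:levels} implies $\mu^*(Q)\log2\leq\Lambda+\log6$, and therefore
\[
 \log2\sum_Qw(Q)\mu(Q)\leq\frac N\ell(\Lambda+\log6).
\]

Write $\dist(\iota(x),\partial Q_j(x))=2^{-j}\Xi_j(x)$. Then $w(x,2^{-j-1}\Xi_j(x))$ is at most $w(Q_j(x))$ if $\iota(p)\notin Q_j(x)$, and at most $1$ otherwise. Using \eqref{eq:levels} again, we find for every $\tau$
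\[
 \log2\sum_{j=0}^{j_*}\int w\bigl(x,2^{-j-1}\Xi_j(x)\bigr)\Diff\mu(x)\leq\frac N\ell\Lambda+U^\mu(p)+2\log6,
\]
where $w(x,0):=0$. As a function of $\tau$, the variable $\Xi_j(x)\in[0,1/2]$ has a distribution that depends neither on $j$ nor on $x$, and its logarithm is integrable. For fixed $\Xi\in(0,1/2]$, monotonicity and $w\leq1$ give
\[
 \log2\sum_{j=0}^{j_*}w(x,2^{-j-1}\Xi)\geq\int_{r_0}^1w(x,s)\frac{\Diff s}s-\log\frac2\Xi .
\]
Averaging over $\tau$ finishes the proof.
\end{proof}

The case $N=\ell$ of the next lemma is the upper bound in Theorem~\ref{thm:harmonics}.

\begin{lemma}\label{lem:upper}
Let $\sigma(S)>0$ and $E=E(S)$. There are $p\in\sphere$ and $\ell_0$ such that for $\ell\geq\ell_0$, $0\leq N\leq\ell$ and $Y\in\cH_{\ell,N}(p)$,
\[
 \norm Y\leq\exp\bigl(NE+C\ell\log(2+E)\bigr)\norm Y_{L^2(S)} .
\]
\end{lemma}

\begin{proof}
For $\varepsilon>0$ we minimize $I(f\sigma)+\varepsilon\norm f^2$ over the probability densities $f\in L^2(S)$. The kernel is square integrable, so the functional is weakly lower semicontinuous and a minimizer $f$ exists. We fix $\varepsilon$ so small that the minimum $\Lambda$ is at most $E+1$, and put $\mu=f\sigma$. The first variation shows that $U^\mu+\varepsilon f\geq\Lambda$ almost everywhere on $S$. Since the $\mu$-integral of the left hand side is $\Lambda$, equality holds $\mu$-almost everywhere. In particular, $U^\mu\leq E+1$ $\mu$-almost everywhere. As $\int U^\mu\Diff\sigma=1-\log2$, we can choose $p$ with $U^\mu(p)\leq1$.

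It suffices to consider real $Y\neq0$. By Lemma~\ref{lem:covering} and Markov's inequality,
\[
 \int_{r_0}^1w(x,s)\frac{\Diff s}s\leq\frac N\ell E+C
\]
on a subset of $S$ of $\mu$-measure at least $1/(E+C)$. By the Cauchy--Schwarz inequality, its $\sigma$-measure is at least $\kappa=(E+C)^{-2}\norm f^{-2}$. For large $\ell$, a part of measure at least $\kappa/2$ avoids the exceptional set of Lemma~\ref{lem:depth}. There, the choice $\eta=1/(2+E)$ gives
\[
 \log\bigl(\norm Y/|Y(x)|\bigr)\leq NE+C\ell\log(2+E).
\]
We integrate $|Y|^2$ over this part. Since $\kappa$ depends only on $S$, the resulting factor $\sqrt{2/\kappa}$ is at most $\euler^\ell$ for $\ell\geq\ell_0$.
\end{proof}

\subsection{Determinants and the lower bound in Theorem~\ref{thm:harmonics}}

Let $q=2\ell+1$, and let $Y_1,\dots,Y_q$ be an orthonormal basis of $\cH_\ell$.

\begin{lemma}\label{lem:det}
Let $K$ be compact with $E_0=E_0(K)<\infty$. For all sufficiently large $\ell$ and all $x_1,\dots,x_q\in K$,
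\[
 \log\bigl|\det(Y_a(x_b))_{a,b}\bigr|\leq-\ell^2E_0+C\ell^2\log(2+E_0).
\]
\end{lemma}

\begin{proof}
We may assume that $x_a\neq\pm x_b$ for $a\neq b$. We use the cubes of levels $3\leq j\leq j_*$, where $2^{-j_*}$ is smaller than all $|x_a\times x_b|$, $a\neq b$. Let $n_Q$ be the number of indices $b$ with $\iota(x_b)\in Q$. The probability that $Q_j(x_a)\neq Q_j(x_b)$ is at most $3\cdot2^j|x_a\times x_b|$. Taking expectations and using Lemma~\ref{lem:energy}(c), we find a shift $\tau$ with
\begin{equation}\label{eq:pairs}
 \log2\sum_Qn_Q(n_Q-1)\geq\sum_{a\neq b}\log\frac1{|x_a\times x_b|}-Cq^2\geq q^2(E_0-C).
\end{equation}

Replacing $x_b$ by $-x_b$ does not change the modulus of the determinant. So we can arrange that points belonging to the same cube of level $3$ have positive scalar products. Points belonging to the same cube of level $j$ are then at distance at most $C2^{-j}$. For each cube with $n_Q\geq1$, we pick one of its points $x_Q$ and introduce a complex variable $t_Q$. If $x_b$ belongs to $Q_3\supset\dots\supset Q_{j_*}$, we put $x_{Q_{j_*+1}}=x_b$ and
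\[
 x_b(t)=x_{Q_3}+\sum_{j=3}^{j_*}t_{Q_3}\cdots t_{Q_j}\,(x_{Q_{j+1}}-x_{Q_j})\in\CC^3 .
\]
We extend the $Y_a$ to homogeneous polynomials on $\CC^3$ and consider the polynomial $\mathcal D(t)=\det(Y_a(x_b(t)))$. We have to estimate it at the point $\mathbf 1$ where all $t_Q=1$.

Fix $Q$, and give the other variables real values close to $1$. The points of $Q$ then have the form $x_b(t)=y+t_Qh_b$ with a common $y\in\RR^3\setminus\{0\}$. By homogeneity and Subsection~\ref{ssec:forms}, the elements of $\cH_\ell$ that vanish at $y$ to order greater than $k$ form a subspace of codimension at most $2k+1$. Hence, in the $n_Q$ columns belonging to $Q$, the coefficients of $t_Q^0,\dots,t_Q^k$ together span a space of dimension at most $2k+1$. In every non-zero term of the multilinear expansion in these columns, the $i$-th smallest exponent is therefore at least $(i-1)/2$. So $\mathcal D$ vanishes at $t_Q=0$ to order at least $n_Q(n_Q-1)/4$. Since $\mathcal D$ is a polynomial, this holds for all values of the other variables, and $\mathcal D$ is divisible by $\prod_Qt_Q^{\lceil n_Q(n_Q-1)/4\rceil}$.

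Let $\eta=1/(2+E_0)$. If all $|t_Q|=2^{1-\eta}$, then $|x_b(t)|\leq C/\eta$. Moreover, $|Y_a(u+iv)|\leq(C|u+iv|)^\ell$ for $u,v\in\RR^3$. This follows from $|Y_a|\leq\sqrt q$ on $\sphere$ and Bernstein's growth inequality for the polynomial $s\mapsto Y_a(u+sv)$ on $[-1,1]$. The maximum principle now gives
\[
 |\mathcal D(\mathbf 1)|\leq q!\,(C/\eta)^{\ell q}\prod_Q2^{-(1-\eta)n_Q(n_Q-1)/4},
\]
and the claim follows from \eqref{eq:pairs}.
\end{proof}

Now let $\sigma(S)>0$, $E_0=E_0(\overline S)$ and $L=\log(2+E_0)$. By Lemma~\ref{lem:energy}(a) and (b), there is an open set $O\supset\overline S$ with
\[
 E_0-1\leq E_0(\overline O)\leq E(O)\leq E_0 .
\]
Let $\euler^{-\beta_0}\geq\dots\geq\euler^{-\beta_{2\ell}}$ be the singular values of the restriction map $\cH_\ell\to L^2(O)$. Then $\log A_\ell(S)\geq\log A_\ell(O)=\beta_{2\ell}$. In what follows $\ell$ is large, and in particular $\ell\geq E_0$.

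The Gram determinant $\prod_j\euler^{-2\beta_j}$ equals $\frac1{q!}\int_{O^q}|\det(Y_a(x_b))|^2\Diff\sigma^{\otimes q}$. So Lemma~\ref{lem:det} gives
\[
 \sum_{j=0}^{2\ell}\beta_j\geq\ell^2E_0-C\ell^2L .
\]
On the other hand, Lemma~\ref{lem:upper} with $N=\lceil j/2\rceil$ and the min-max principle give $\beta_j\leq jE_0/2+C\ell L$. Let $1\leq k\leq\ell$. We use this bound for $j\leq2\ell-k$, and $\beta_j\leq\beta_{2\ell}$ for the other $k$ indices. It follows that
\[
 k\beta_{2\ell}\geq\ell^2E_0-\frac{(2\ell-k)^2}4E_0-C\ell^2L,
 \quad\text{that is,}\quad
 \beta_{2\ell}\geq\ell E_0-\frac k4E_0-\frac{C\ell^2L}k .
\]
The choice $k=\lceil\ell\sqrt{L/(2+E_0)}\rceil$ completes the proof of Theorem~\ref{thm:harmonics}.

\subsection{Proof of Theorem~\ref{thm:heat} and of its corollaries}

The eigenvalue of $-\Delta$ on $\cH_\ell$ is $\ell(\ell+1)=\mu_\ell-1/4$, where $\mu_\ell=(\ell+1/2)^2$. The following estimate is of a well known type, cf.\ \cite{FR}. We include a short proof.

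\begin{lemma}\label{lem:moment}
For $0<T\leq1$, every finite sum $f(t)=\sum_k\alpha_k\euler^{-\mu_kt}$ satisfies
$|\alpha_\ell|\leq\euler^{C(\ell+1/T)}\norm f_{L^2(0,T)}$ for all $\ell\geq0$.
\end{lemma}

\begin{proof}
Let $P(\lambda)=\prod_{k\neq\ell}(1-\lambda/\mu_k)=\sum_jp_j\lambda^j$. Since the full product is $\cos(\pi\sqrt\lambda)$, we have $|p_j|\leq\pi^{2j}/(2j)!$ and $|P(\mu_\ell)|=\pi\sqrt{\mu_\ell}/2$. Let $h(t)=\exp(-60/t-60/(T-t))$. Cauchy's estimate on the disc of radius $\delta/2$ around $t$, where $\delta=\min\{t,T-t\}$, gives
\[
 |h^{(j)}(t)|\leq j!\,(2/\delta)^j\euler^{-40/\delta}\leq(j!)^2\,20^{-j}.
\]
Hence $\psi=\sum_jp_jh^{(j)}$ converges uniformly, and $|\psi|\leq2$. Integration by parts yields
\[
 \int_0^T\psi f\Diff t=\alpha_\ell P(\mu_\ell)\int_0^Th(t)\euler^{-\mu_\ell t}\Diff t .
\]
Restricting the last integral to $[t_0,2t_0]$ with $t_0=\min\{T/4,1/(\ell+1)\}$ shows that it is at least $\euler^{-C(\ell+1/T)}$.
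\end{proof}

Denote the lower and upper bounds in Theorem~\ref{thm:harmonics} by $b_-$ and $b_+$. Each $A_\ell(S)$ is finite, for instance by \eqref{eq:DV}. So $A_\ell(S)\leq C_S\euler^{b_+\ell}$ for all $\ell$, with a constant $C_S$ depending on $S$.

Let $u_0=\sum_\ell Y_\ell$ be a finite sum with $Y_\ell\in\cH_\ell$, and let $u(t)=\euler^{t\Delta}u_0$. We apply Lemma~\ref{lem:moment} to $t\mapsto\euler^{-t/4}u(t,x)$, square, and integrate over $x\in S$. This gives $\norm{Y_\ell}_{L^2(S)}\leq\euler^{C(\ell+1/T)}\norm u_{L^2((0,T)\times S)}$. By density, it follows for $T\leq1$ that
\[
 C_\obs(S,T)\leq C_S\,\euler^{C/T}\sum_{\ell\geq0}\euler^{(b_++C)\ell-T\ell^2}.
\]
Thus $\fK_+(S)\leq C+(b_++C)^2/4$, which implies the upper bound in Theorem~\ref{thm:heat}.

Testing with $u_0\in\cH_\ell$ shows that $C_\obs(S,T)\geq T^{-1/2}\euler^{-T\ell(\ell+1)}A_\ell(S)$. If $b_->0$, the choice $\ell=\lfloor b_-/(2T)\rfloor$ gives $\fK_-(S)\geq b_-^2/4$. Otherwise the lower bound is trivial. The last assertion of Theorem~\ref{thm:heat} follows from Lemma~\ref{lem:energy}(d) and \eqref{eq:cap}.

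Corollary~\ref{cor:polar} is now a consequence of Lemma~\ref{lem:energy}(a) and (b), because $E_0(K)<\infty$ if and only if $\capa K>0$.

For Corollary~\ref{cor:caps} it suffices to show that
\[
 \frac1m\log\frac1{2r}\leq E_0(\overline S)\leq E(S)\leq\frac1m\log\frac1r+|\log\alpha|+C .
\]
A probability measure on $\overline S$ with masses $\gamma_i$ on the closed caps has energy at least $\sum_i\gamma_i^2\log(1/(2r))$, which gives the first inequality. For the last one we take the uniform distribution on $S$. Pairs of points in the same cap contribute at most $(\log(1/r)+C)/m$. By comparing areas, the $k$-th nearest of the other pairs $\pm x_j$ has distance at least $C^{-1}\alpha\sqrt{k/m}$ from $x_i$, and the corresponding caps are at least half as far apart as their centers. So the remaining pairs contribute at most
\[
 \frac1m\sum_{k=1}^m\log^+\frac{C\sqrt{m/k}}\alpha\leq|\log\alpha|+C .
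\]

\section{Discussion of the error terms}

The uniformity of Theorem~\ref{thm:heat} comes from Lemma~\ref{lem:count}. There, the dimension $n$ of the space enters only through the term $Cn\log(d+1)$, which is negligible for large degree. The term proportional to $d$ is independent of $n$. This is what allows us to treat arbitrarily many regions, of very different sizes, in which a spherical harmonic is small.

Some additive error is unavoidable: the whole sphere has $\fK_\pm=0$, whereas $E(\sphere)=1-\log2$. For sets of bounded energy, Theorem~\ref{thm:heat} bounds the rates but does not compute them, and we do not show that $\fK_-=\fK_+$. We also do not know whether the two error terms can be replaced by constants. For irregular sets $E_0(\overline S)$ may be much smaller than $E(S)$, and our bounds then leave a gap. A similar gap between the capacities of the support and of the carriers of a measure is familiar from orthogonal polynomials \cite{ST}.

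The dependence of $\ell_0$ and $C_S$ on $S$ cannot be removed. Indeed, $A_\ell(S)\geq((2\ell+1)\sigma(S))^{-1/2}$, while sets of bounded energy can have arbitrarily small area. In this respect our results complement the estimates of \cite{DV}, which hold for all degrees and all times.

Finally, the reduction to binary forms is particular to $\sphere$. On $\mathbb S^{d-1}$ with $d\geq4$, a dimension count as in Example~\ref{ex:LR} produces spherical harmonics that vanish to order about $\ell\,m^{-1/(d-2)}$ at $m$ given points. So Theorem~\ref{thm:orders} fails there, and it remains open which quantity takes the place of logarithmic capacity.

\end{document}
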